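# Free boundary optimality conditions for cardinality-constrained optimization in Sobolev space with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convergence theory for the continuous reformulation of cardinality constraints gives stationarity on the support of the limit, but does not test the support itself. We show that much more is true in function space. We consider the Dirichlet energy plus a smooth functional on $L^2$, in dimension at most three, with a bound on the measure of the support as the only constraint. Weak limit points of the Scholtes regularization and of a safeguarded augmented Lagrangian method satisfy the Bernoulli free boundary condition in variational form, provided that the residuals vanish in $L^2$. The multiplier of the cardinality constraint is bounded automatically. For the quadratic penalty method with bounded Morse index, uniformly vanishing residuals and smoother data, the limit also uses the entire sparsity budget, unless the derivative of the smooth functional vanishes on a set of positive measure outside the support. In contrast, for convex objectives, local minimizers of the Kanzow–Schwartz regularization can converge to the optimal function on any prescribed set of admissible measure.

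**Keywords** Cardinality constraints · Sequential optimality condition · Bernoulli free boundary problem · Regularization method · Augmented Lagrangian method

## 1 Introduction

This paper is concerned with the *cardinality-constrained (CC) problem*

$$\min_{u\in H_0^1(\Omega)} J(u):=\frac12\int_\Omega|\nabla u|^2+F(u)\quad\text{s.t.}\quad \|u\|_0:=|\{u\ne0\}|\le s. \tag{1.1}$$

Here $\Omega\subset\mathbb R^d$ is open and bounded, $d\le3$, $0<s<|\Omega|$, and $F\in C^1(L^2(\Omega),\mathbb R)$. Sparse optimal control with an $H^1$ cost has this form, and so do volume-constrained shape optimization problems [2, 5]. Discretization on a uniform mesh gives a constraint on the number of nonzero components of a vector.

In finite dimensions, Burdakov, Kanzow and Schwartz [6] replaced such a constraint by an orthogonality condition with an auxiliary variable. Kanzow, Raharja and Schwartz [11] studied two algorithms for that reformulation: the regularization from [12] and, under a Kurdyka–Łojasiewicz-type assumption, a safeguarded augmented Lagrangian method. Both lead to an approximate form of CC-M-stationarity, which means stationarity after all zero components have been frozen. This guarantee has two weaknesses. It accepts the optimal point for every support, and it accepts points that leave the sparsity budget unused. The origin, if feasible, always passes the test [11, Example 4.8].

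One would like to know whether these methods actually optimize the support. For (1.1) this question has a first-order meaning, because supports can be moved continuously. Stationarity under such motions is the *Bernoulli condition* $|\nabla u|^2=2\zeta$ on the boundary of the support, where $\zeta$ is the multiplier of the cardinality constraint. We prove the following.

1. A sequential optimality condition holds at every local minimizer and implies the Bernoulli condition in variational form. No constraint qualification and no bound on the multipliers is assumed (Theorems 3.2 and 4.5).
2. Weak limit points of the Scholtes regularization [4, 16] and of a safeguarded augmented Lagrangian method satisfy this condition if the residuals tend to zero in $L^2$, at any rate (Theorems 5.2 and 6.2). For the latter method, this extends to finite element discretizations on convex polytopes that are refined fast enough (Corollary 6.3).
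3. For convex $F$, local minimizers of the regularization from [12] can converge to the optimal function on any set of measure at most $s$ (Proposition 5.3). Thus two types of methods with the same guarantee in [11] behave very differently here.
4. Our main result (Theorem 7.2) concerns the quadratic penalty method. Suppose that the iterates have bounded Morse index, the residuals vanish in $L^\infty$, and $F$ satisfies an additional smoothness assumption. Then every weak limit point $\hat u$ satisfies
$$|\{\hat u\ne0\}\cup\{F'(\hat u)=0\}|\ge s,$$
and the Bernoulli condition holds in a Sobolev trace sense away from finitely many points. Without the index bound the inequality fails.

Support constraints in function space have been treated by maximum principles and proximal gradient methods [18] and by a DC reformulation [8]. For *minimizers*, the Bernoulli condition is classical [2, 5]. Our results concern the nonminimizing, inexact points that algorithms produce.

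The starting observation is that elimination of the auxiliary variable gives a singular perturbation of the kind known from combustion theory [3, 14]. The first-order analysis adapts tools from that area. Describing the limit by a function together with a phase, which may be larger than the support, is due to Weiss [19]; see [1, 7] for recent work on such variational solutions. Our compactness proof follows the blow-up argument of Noris, Tavares, Terracini and Verzini [15].

The main difficulty is to identify the phase with the support. Kriventsov and Weiss [13] did this for nontrivial nonnegative solutions without forcing term, and Kamburov and Wang [10] proved nondegeneracy of stable one-phase solutions. Here there is a forcing term, solutions may change sign, $\zeta$ may tend to zero, and the trivial limit is among the cases to be excluded. We use a modification of the test function of Sternberg and Zumbrun [17], which appears to be new.

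Section 2 introduces the reformulation. The optimality conditions are developed in Sects. 3 and 4 and applied to algorithms in Sects. 5–7. Section 8 discusses their limitations.

**Notation.** We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $1_S$ for the indicator function of $S$, and $B_\rho(x)$ for an open ball. Matrices carry the Frobenius norm. Integrals are over $\Omega$ unless stated otherwise, $F'(u)$ is regarded as an element of $L^2(\Omega)$, and $C$ is a generic constant independent of the iteration index.

## 2 Preliminaries

We use the following standard facts without comment [9]. The gradient of an $H^1$ function vanishes a.e. on each level set, and the chain rule holds for Lipschitz, piecewise $C^1$ outer functions. Weak convergence in $H^1_0$ implies strong convergence in $L^2$. If $u\in H_0^1$ and $\Delta u\in L^2$, then $u\in H^2_{\rm loc}\subset C^{0,1/2}_{\rm loc}$, since $d\le3$.

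The analogue of the reformulation from [6] is

$$\min_{u,y}J(u)\quad\text{s.t.}\quad 0\le y\le1,\quad \int(1-y)\le s,\quad uy=0. \tag{2.1}$$

We impose the integral constraint and its complementarity condition only up to a tolerance $\epsilon$:

$$\zeta\ge0,\qquad \int(1-y)\le s+\epsilon,\qquad \int(1-y)\ge s-\epsilon\ \text{ if }\zeta>0. \tag{2.2}$$

Elimination of $y$ will replace $\|u\|_0$ by $\int\Phi(u/\delta)$, with $\Phi$ of the following type. Here $\partial$ denotes Clarke's subdifferential.

**Definition 2.1** A *profile* is an even Lipschitz function $\Phi:\mathbb R\to[0,1]$ such that

(a) $\Phi(0)=0$, and $\Phi$ is nondecreasing on $[0,\infty)$ and $C^1$ outside $\{-1,1\}$;

(b) $\Phi(t)\to1$ and $t\Phi'(t)\to0$ as $t\to\infty$;

(c) $0\notin\partial\Phi(t)$ whenever $0<\Phi(t)<1$.

The two profiles that we need are

$$\Phi_S(t):=\begin{cases}0,&|t|\le1,\\ 1-1/|t|,&|t|>1,\end{cases}\qquad \Phi_P(t):=\begin{cases}t^2/2,&|t|\le1,\\ 1-1/(2t^2),&|t|>1.\end{cases}$$

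The function $Y(t):=\min\{1,t^{-2}\}$ is 2-Lipschitz, $\Phi_P'(t)=tY(t)^2$ is 3-Lipschitz, and

$$0\le\Phi_P-(1-Y)\le|\Phi_P'|^{2/3}. \tag{2.3}$$

## 3 A sequential optimality condition

In [11, Definition 3.1], the multiplier $\gamma$ is unrestricted outside the support. The following condition ties it to a single scalar multiplier.

**Definition 3.1** A feasible point $\hat u$ of (1.1) is *approximately Bernoulli stationary* if there are a profile $\Phi$ and sequences $u_k\rightharpoonup\hat u$ in $H_0^1$, $\gamma_k\in L^\infty$, $\zeta_k\ge0$ and $0<\delta_k\to0$ such that

(a) $r_k:=-\Delta u_k+F'(u_k)+\gamma_k$ is bounded in $L^2$, and $u_kr_k\to0$ in $L^1$;

(b) $\gamma_k\in(\zeta_k/\delta_k)\,\partial\Phi(u_k/\delta_k)$ a.e.;

(c) $\min\{\zeta_k,\ |s-\int\Phi(u_k/\delta_k)|\}\to0$.

Condition (a) holds in particular if $r_k\to0$ in $L^2$. The weaker form accommodates safeguarded multipliers.

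**Theorem 3.2** *Every local minimizer $\hat u$ of (1.1) in the $H_0^1$ topology is approximately Bernoulli stationary.*

*Proof* Choose a closed ball in $H_0^1$ around $\hat u$ on which $\hat u$ is optimal. By weak lower semicontinuity,

$$J(u)+\frac12\|u-\hat u\|_2^2+\frac k2\Big(\int\Phi_P(ku)-s\Big)_+^2$$

has a minimizer $u_k$ on this ball, and the minimal value is at most $J(\hat u)$. Hence $(\int\Phi_P(ku_k)-s)_+\to0$.

By Fatou's lemma, each weak limit point $\bar u$ is feasible. It also satisfies $J(\bar u)+\frac12\|\bar u-\hat u\|_2^2\le J(\hat u)$, so $\bar u=\hat u$. Since $J(u_k)\le J(\hat u)$, we get $\|\nabla u_k\|_2\to\|\nabla\hat u\|_2$. Thus $u_k\to\hat u$ strongly, and $u_k$ is eventually interior to the ball.

Set $\delta_k:=1/k$ and $\zeta_k:=k(\int\Phi_P(ku_k)-s)_+$. Then (c) holds, and the Euler–Lagrange equation gives (a) and (b) with $r_k=\hat u-u_k$. □

## 4 A Bernoulli-type stationarity concept

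**Definition 4.1** A feasible point $\hat u$ is *CC-M-stationary* if it is continuous in $\Omega$ and $-\Delta\hat u+F'(\hat u)=0$ in the open set $\{\hat u\ne0\}$. It is *Bernoulli stationary* if, in addition, there are $\zeta\ge0$ and a measurable set $S$ with $\{\hat u\ne0\}\subseteq S\subseteq\Omega$, $|S|\le s$ and $\zeta(s-|S|)=0$ such that

$$\int\Big(\tfrac12|\nabla\hat u|^2+\zeta1_S\Big)\operatorname{div}\xi-\nabla\hat u\cdot D\xi\,\nabla\hat u-F'(\hat u)\,\xi\cdot\nabla\hat u=0\qquad\forall\xi\in C_c^\infty(\Omega,\mathbb R^d). \tag{4.1}$$

If $\|\hat u\|_0=s$, then $S=\{\hat u\ne0\}$ up to a null set. Suppose also that this set lies locally on one side of a smooth hypersurface, up to which $\hat u$ is smooth. Then integration by parts turns (4.1) into $|\nabla\hat u|^2=2\zeta$ on the hypersurface.

**Example 4.2** Let $\Omega=(0,1)$ and $O=(a,b)$ with $0<a<b=a+s<1$. Let $F(u)=-\int fu$, where $f\in L^2$ and $f(x)=x$ on $O$. The solution $u_O\in H^1_0(O)$ of $-u''=f$, extended by zero, is CC-M-stationary. Its absolute slopes at $a$ and $b$ are

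$$\theta_a=\frac1s\int_a^b(b-x)x\,dx<\frac1s\int_a^b(x-a)x\,dx=\theta_b.$$

Hence $u_O$ is not Bernoulli stationary, whatever the position of the interval.

We now derive estimates that do not depend on $\delta$. Fix a profile $\Phi$, let $\zeta\ge0$, $\delta>0$, $\varphi\in L^2$, and consider

$$u\in H_0^1,\qquad-\Delta u+\gamma=\varphi,\qquad\gamma\in\partial W(u)\ \text{a.e.},\qquad W(t):=\zeta\Phi(t/\delta). \tag{4.2}$$

Then $\gamma=0$ on $\{u=0\}$, and $0\le\gamma u\le C\zeta$ with $C$ depending only on $\Phi$.

**Lemma 4.3** *Solutions of (4.2) have the following properties, with $C$ depending only on $\Omega$.*

(a) *$-\Delta|u|+|\gamma|\le|\varphi|$ in distributions, $\|\gamma\|_1\le\|\varphi\|_1$, and $\|u\|_\infty\le C\|\varphi\|_2$.*

(b) *$\sqrt\zeta\int|\nabla[\Phi(u/\delta)]|\le\|\varphi\|_1$ and $\sqrt\zeta\int\Phi(u/\delta)\le C\|\varphi\|_1$.*

(c) *For all $\xi\in C_c^\infty(\Omega,\mathbb R^d)$,*
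$$\int\big(\tfrac12|\nabla u|^2+W(u)\big)\operatorname{div}\xi-\nabla u\cdot D\xi\,\nabla u+\varphi\,\xi\cdot\nabla u=0.$$

(d) *If solutions $u_k$, with arbitrary $\zeta_k,\delta_k$ and with $\varphi_k$ bounded in $L^2$, converge locally uniformly, then they converge in $H^1_{\rm loc}$.*

*Proof* (a) Test with $\eta\max\{-1,\min\{1,u/\tau\}\}$, where $0\le\eta\in C_c^\infty(\Omega)$ or $\eta\equiv1$. Drop the nonnegative term containing $|\nabla u|^2$ and let $\tau\downarrow0$. This gives the first two claims. The third is the maximum estimate for subsolutions [9, Theorem 8.16], which applies because $2>d/2$.

(b) Let $\zeta>0$. Testing with $\operatorname{sign}(u)\Phi(u/\delta)$ gives $\int|\gamma||\nabla u|^2\le\zeta\|\varphi\|_1$. By (a) and the Cauchy–Schwarz inequality,

$$\zeta\int|\nabla[\Phi(u/\delta)]|=\int|\gamma||\nabla u|\le\sqrt\zeta\,\|\varphi\|_1.$$

The second claim follows from Poincaré's inequality in $W_0^{1,1}$.

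(c) Multiply by $\xi\cdot\nabla u$, use $\gamma\nabla u=\nabla[W(u)]$, and integrate by parts.

(d) Testing with $\eta^2u_k$ bounds $u_k$ in $H^1_{\rm loc}$. The first inequality in (a) then bounds $\gamma_k$ in $L^1_{\rm loc}$. If $u$ is the limit, testing with $\eta(u_k-u)$ gives $\int\eta\nabla u_k\cdot\nabla(u_k-u)\to0$, which proves the claim. □

The proofs of (c) and (d) are local and do not use the boundary condition. The next proof follows the strategy of [15].

**Lemma 4.4** *Let $u_k$ solve (4.2) with $\zeta_k$ bounded, $\varphi_k$ bounded in $L^2$, and arbitrary $\delta_k>0$. Then $\{u_k\}$ is bounded in $C^{0,1/4}_{\rm loc}(\Omega)$.*

*Proof* Fix a ball $U\Subset\Omega$ and let $\rho(x,x')$ be the distance of $\{x,x'\}$ from $\partial U$. Suppose that, along a subsequence, the finite numbers

$$M_k:=\sup_{x\ne x'\in U}\rho(x,x')^{1/4}\frac{|u_k(x)-u_k(x')|}{|x-x'|^{1/4}}$$

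tend to infinity. Choose $x_k,x_k'$ attaining at least $M_k/2$, and set

$$\ell_k:=|x_k-x_k'|,\qquad \rho_k:=\rho(x_k,x_k'),\qquad A_k:=|u_k(x_k)-u_k(x_k')|.$$

Since $A_k$ and $\rho_k$ are bounded, we have $\rho_k/\ell_k\to\infty$, $\ell_k\to0$ and $A_k/\ell_k^{1/4}\to\infty$.

On $\{|z|<\rho_k/(2\ell_k)\}$, the functions $v_k(z):=u_k(x_k+\ell_kz)/A_k$ have $C^{0,1/4}$ seminorm at most 4. Their oscillation on the closed unit ball is at least 1. They solve an equation of the form (4.2) with data satisfying

$$\tilde\zeta_k=\ell_k^2\zeta_k/A_k^2\to0,\qquad\|\tilde\varphi_k\|_{L^2}\le\ell_k^{2-d/2}\|\varphi_k\|_2/A_k\to0.$$

In particular, $\tilde\gamma_kv_k\to0$ and $\tilde W_k(v_k)\to0$ uniformly.

If $|v_k(0)|\to\infty$ along a subsequence, then $\tilde\gamma_k\to0$ locally uniformly. A subsequence of $v_k-v_k(0)$ then converges to a nonconstant entire harmonic function of sublinear growth, which is impossible.

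We may therefore assume that $v_k\to v$ locally uniformly. The limit is nonconstant, globally $1/4$-Hölder, and harmonic outside $Z:=\{v=0\}$. By Liouville's theorem, $Z\neq\emptyset$. Lemma 4.3(c), (d) and $\tilde\gamma_kv_k\to0$ give

$$\Delta(v^2)=2|\nabla v|^2,\qquad\operatorname{div}\big(|\nabla v|^2I-2\nabla v\otimes\nabla v\big)=0.$$

For balls centered at a point of $Z$, put $H(r):=r^{1-d}\int_{\partial B_r}v^2$ and $E(r):=r^{2-d}\int_{B_r}|\nabla v|^2$. Testing the two identities radially gives, for a.e. $r$,

$$E=r^{2-d}\int_{\partial B_r}v\,\partial_rv,\qquad H'=\frac{2E}r,\qquad E'=2r^{2-d}\int_{\partial B_r}(\partial_rv)^2.$$

By Cauchy–Schwarz, Almgren's quotient $E/H$ is nondecreasing where $H>0$. Equivalently, $\log H$ is convex in $\log r$ there. Since $H$ is nondecreasing and positive for large $r$, convexity shows that $H>0$ everywhere.

The Hölder bound gives $H(r)\le Cr^{1/2}$. So $\log H-\frac12\log r$ is convex in $\log r\in\mathbb R$ and bounded above, hence constant. Equality in Cauchy–Schwarz now shows that $v$ is homogeneous of degree $1/4$ about each point of $Z$. Consequently $Z$ contains the line through any two of its points, so it is a proper affine subspace.

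If $Z$ has codimension at least two, it is removable and $v$ is entire harmonic. If $Z$ is a hyperplane, odd reflection from a side on which $v\not\equiv0$ gives a nonconstant entire harmonic function. Both cases contradict sublinear growth. □

**Theorem 4.5** *Every approximately Bernoulli stationary point $\hat u$ is Bernoulli stationary. For the sequences in Definition 3.1, $\{\zeta_k\}$ is bounded and $u_k\to\hat u$ locally uniformly and in $H^1_{\rm loc}$. Along a subsequence, $\zeta_k\to\zeta$, and one may take*

- *$S=\{\hat u\ne0\}$ if $\zeta=0$;*
- *a set $S$ of finite perimeter with $\Phi(u_k/\delta_k)\to1_S$ in $L^1$ if $\zeta>0$.*

*Proof* The functions $u_k$ solve (4.2) with $\varphi_k:=r_k-F'(u_k)$ bounded in $L^2$. If $\zeta_k\to\infty$ along a subsequence, then $\int\Phi(u_k/\delta_k)\to s>0$ along it, contradicting Lemma 4.3(b). So $\{\zeta_k\}$ is bounded, and Lemmas 4.4 and 4.3(d) give the convergence of $u_k$.

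Pass to a subsequence with $\zeta_k\to\zeta$ and $r_k\rightharpoonup r$ in $L^2$. Then $\hat ur=0$, and hence $r\nabla\hat u=0$ a.e. Since $t\Phi'(t)\to0$, we have $\gamma_k\to0$ locally uniformly in $\{\hat u\ne0\}$. Thus $\hat u$ is CC-M-stationary.

Suppose $\zeta>0$. By Lemma 4.3(b), the functions $\Phi(u_k/\delta_k)$, extended by zero, are bounded in $BV(\mathbb R^d)$. So a subsequence converges in $L^1$. For $\tau\in(0,\frac12)$, Definition 2.1(c) gives

$$|\{\tau\le\Phi(u_k/\delta_k)\le1-\tau\}|\le C_\tau\,\delta_k\|\gamma_k\|_1/\zeta_k\to0.$$

The limit is therefore the indicator function of a set $S$ of finite perimeter. It equals 1 on $\{\hat u\ne0\}$, and $|S|=s$ by Definition 3.1(c).

Whether or not $\zeta>0$, we now have $W_k(u_k)\to\zeta1_S$ in $L^1$. Passing to the limit in Lemma 4.3(c) gives (4.1). □

## 5 Application to regularization methods

The Scholtes regularization replaces $uy=0$ in (2.1) by $|uy|\le t$. We allow errors in the differential equation and in the integral constraint, and keep the pointwise conditions. Below, $N$ denotes the normal cone to an interval.

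**Definition 5.1** Let $u\in H_0^1$, $0\le y\le1$ and $|uy|\le t$. The pair $(u,y)$ is *$\epsilon$-stationary for the Scholtes problem* if there are $\zeta$ satisfying (2.2) and $\mu\in L^2$ with

$$\|-\Delta u+F'(u)+\mu y\|_2\le\epsilon,\qquad\mu\in N_{[-t,t]}(uy),\qquad\zeta-\mu u\in N_{[0,1]}(y)\quad\text{a.e.}$$

**Theorem 5.2** *Let $t_k\downarrow0$ and $\epsilon_k\to0$, and let $(u_k,y_k)$ be $\epsilon_k$-stationary for the Scholtes problem with parameter $t_k$. If $u_k\rightharpoonup\hat u$ in $H_0^1$, then $\hat u$ is feasible and approximately Bernoulli stationary, hence Bernoulli stationary.*

*Proof* Since $|u_ky_k|\le t_k$, we have $y_k\to0$ in measure on $\{\hat u\ne0\}$. Therefore

$$\|\hat u\|_0\le\liminf_k\int(1-y_k)\le s. \tag{5.1}$$

We omit the index $k$ and consider first $\zeta>0$.

- The value $y=0$ cannot occur, because it would imply $\mu=0$ and $\zeta\le0$.
- Where $0<y<1$, we have $\mu u=\zeta$. Hence $y=t/|u|$ and $\mu y=\zeta t\operatorname{sign}(u)/u^2$.
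- Where $y=1$, we have $|u|\le t$ and $0\le\mu u\le\zeta$, with $\mu=0$ unless $|u|=t$.

Consequently, $1-y=\Phi_S(u/t)$ and $\mu y\in(\zeta/t)\partial\Phi_S(u/t)$. If $\zeta=0$, then $t|\mu|=\mu uy\le0$, so $\mu=0$. Definition 3.1 therefore holds with $\Phi_S$, $\delta_k=t_k$ and $\gamma_k=\mu_ky_k$. □

The Kanzow–Schwartz regularization [11, 12] instead replaces $uy=0$ by constraints that describe the set $\min\{|u|,|y|\}\le t$. Even its local minimizers carry no information about the quality of the support.

**Proposition 5.3** *Let $F$ be convex and let $O\subset\Omega$ be measurable with $|O|\le s$. Let $\hat u$ minimize $J$ among the functions that vanish a.e. outside $O$, and set $y:=1_{\Omega\setminus O}$. For $0<t<1$ there are $u_t$ such that $(u_t,y)$ is a local minimizer of the Kanzow–Schwartz problem in $H_0^1\times L^\infty$, and $u_t\to\hat u$ in $H_0^1$ as $t\downarrow0$.*

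*Proof* The functional $J$ is coercive and strictly convex. Let $u_t$ be its minimizer subject to $|u|\le t$ a.e. outside $O$. Then $(u_t,y)$ is feasible. If $(u,y')$ is feasible and $\|y'-y\|_\infty<1-t$, then $y'>t$ outside $O$. Hence $|u|\le t$ there, and $J(u)\ge J(u_t)$.

Since $J(u_t)\le J(\hat u)$, the family is bounded and its only weak limit point is $\hat u$. The same inequality gives convergence of the norms. □

In particular, the points $u_O$ of Example 4.2 are limits of this method, whereas Theorem 5.2 excludes them for the Scholtes regularization.

## 6 Application to augmented Lagrangian methods

We augment the constraint $uy=0$ and retain the linear constraints on $y$. For a penalty parameter $\alpha>0$ and a multiplier estimate $\bar\gamma\in L^\infty$, the subproblem is

$$\min_{u,y}J(u)+\int\Big(\bar\gamma uy+\frac\alpha2u^2y^2\Big)\quad\text{s.t.}\quad0\le y\le1,\quad\int(1-y)\le s. \tag{6.1}$$

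It is convex in $y$, and for given $\zeta$ the minimization in $y$ is explicit. We allow the pointwise terms to be evaluated at an approximation $v$ of $u$.

**Definition 6.1** A pair $(u,y)\in H^1_0\times L^\infty$ is *$\epsilon$-stationary for (6.1)* if there are $\zeta$ satisfying (2.2) and $v\in L^2$ with $\alpha\|u-v\|_2\le\epsilon$ such that

$$y\in\operatorname*{argmin}_{0\le z\le1}\Big\{\bar\gamma vz+\frac\alpha2v^2z^2-\zeta z\Big\}\quad\text{a.e.}, \tag{6.2}$$

$$\|-\Delta u+F'(u)+g\|_2\le\epsilon,\qquad\text{where } g:=(\bar\gamma+\alpha vy)y. \tag{6.3}$$

A safeguarded method, as in [11, Algorithm 6.1], chooses $\|\bar\gamma_k\|_\infty\le\Gamma$ for a fixed $\Gamma$. It multiplies $\alpha_k$ by a fixed factor unless $\|u_ky_k\|_2$ has decreased by a fixed factor. One of the two alternatives in the next theorem then holds.

**Theorem 6.2** *Let $(u_k,y_k)$ be $\epsilon_k$-stationary for (6.1), where $\epsilon_k\to0$, $\|\bar\gamma_k\|_\infty\le\Gamma$, and $\{\alpha_k\}$ is nondecreasing. Assume that either $\alpha_k\to\infty$, or $\{\alpha_k\}$ is bounded and $\|u_ky_k\|_2\to0$. If $u_k\rightharpoonup\hat u$ in $H_0^1$, then $\hat u$ is feasible and approximately Bernoulli stationary, hence Bernoulli stationary.*

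*Proof* *Case 1: $\{\alpha_k\}$ is bounded.* Feasibility follows as in (5.1). Moreover, $g_k$ is bounded in $L^2$ and $u_kg_k\to0$ in $L^1$. Definition 3.1 thus holds with both multipliers equal to zero.

*Case 2: $\alpha_k\to\infty$.* We first compare (6.2) pointwise with the case $\bar\gamma=0$, omitting $k$. Let $\delta:=\sqrt{\zeta/\alpha}$. If $\zeta>0$, put $y^0:=Y(v/\delta)$ and $W:=\zeta\Phi_P(\cdot/\delta)$. If $\zeta=0$, put $y^0:=0$ and $W:=0$. Then $W'$ is $3\alpha$-Lipschitz, $W'(v)=\alpha v(y^0)^2$, and $|vy^0|\le\delta$.

For $v\ne0$, the number $vy$ is the projection of $(\zeta/v-\bar\gamma)/\alpha$ onto the segment between $0$ and $v$. The same holds for $vy^0$ with $\bar\gamma=0$. Hence $|vy-vy^0|\le\Gamma/\alpha$, and so

$$|vy|\le\delta+\Gamma/\alpha,\qquad|g-W'(v)|\le\Gamma(2y+y^0). \tag{6.4}$$

If $\zeta>0$, we also have

$$|y-y^0|\le2\Gamma/(\alpha\delta)=2\Gamma/\sqrt{\alpha\zeta}. \tag{6.5}$$

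Indeed, this is clear if $|v|\ge\delta/2$ or $\Gamma>\alpha\delta$. Otherwise $\zeta-\bar\gamma v>\alpha v^2$, and $y=y^0=1$.

Set $\gamma_k:=W_k'(u_k)$. Since $\|\gamma_k-W_k'(v_k)\|_2\le3\epsilon_k$, the residual in Definition 3.1 satisfies

$$\|r_k+g_k-W_k'(v_k)\|_2\le4\epsilon_k. \tag{6.6}$$

By (6.4), $r_k$ is bounded in $L^2$. Along any subsequence on which $\zeta_k$ is bounded away from zero, (6.5), the Lipschitz continuity of $Y$, and (2.2) give

$$\|y_k-Y(u_k/\delta_k)\|_1\to0,\qquad\int(1-y_k)\to s.$$

Since $\Phi_P\ge1-Y$, Lemma 4.3(b) shows that $\{\zeta_k\}$ is bounded. Thus $\delta_k\to0$.

Along such a subsequence we also have $\int|\Phi_P'(u_k/\delta_k)|=\delta_k\|\gamma_k\|_1/\zeta_k\to0$. By (2.3),

$$\|\Phi_P(u_k/\delta_k)-(1-y_k)\|_1\to0. \tag{6.7}$$

This proves Definition 3.1(c). Finally, $v_ky_k$ and $v_ky^0_k$ tend to zero uniformly. Hence $\hat u$ is feasible as in (5.1), and (6.4), (6.6) give $u_kr_k\to0$ in $L^1$. For indices with $\zeta_k=0$, we replace $\delta_k$ by $1/k$ to meet the requirement $\delta_k>0$. □

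The theorem carries over to finite-dimensional problems. Let $\Omega$ be a convex polytope, and let $V_h\subset H_0^1$ be the piecewise linear finite element spaces on a shape-regular family of simplicial meshes. Let $\Pi_h\psi$ be the function that takes the nodal values of $\psi\in V_h$ on the barycentric dual cells. Then $\|\psi-\Pi_h\psi\|_2\le h\|\nabla\psi\|_2$.

The constraint $\|\Pi_hu\|_0\le s$ is a weighted cardinality constraint on the nodal vector, and an ordinary one if the interior cells have equal volume. The discrete stationarity conditions are (2.2) and (6.2), with $v=\Pi_hu$ and cellwise constant $y,\bar\gamma$, together with

$$\int\nabla u\cdot\nabla\psi+F'(u)\psi+(g-e)\Pi_h\psi=0\quad\forall\psi\in V_h,\qquad\|e\|_2\le\epsilon. \tag{6.8}$$

**Corollary 6.3** *Let $u_k\in V_{h_k}$ satisfy these conditions with $\epsilon_k\to0$, $\|\bar\gamma_k\|_\infty\le\Gamma$, $\alpha_k\to\infty$ and $\alpha_k^{3/2}h_k\to0$. If $u_k\rightharpoonup\hat u$ in $H_0^1$, then $\hat u$ is feasible and Bernoulli stationary.*

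*Proof* Taking $\psi=u_k$ gives $\alpha_k\|v_ky_k\|_2^2\le C$, so $\|g_k\|_2\le C\sqrt{\alpha_k}$. Let $\tilde u_k\in H_0^1$ solve $-\Delta\tilde u_k+F'(u_k)+g_k=e_k$, and let $w_k\in V_{h_k}$ be its Ritz projection. By $H^2$ regularity on convex domains, $\|\nabla(\tilde u_k-w_k)\|_2\le Ch_k\sqrt{\alpha_k}$. Moreover,

$$\int\nabla(w_k-u_k)\cdot\nabla\psi=\int(e_k-g_k)(\psi-\Pi_{h_k}\psi)\qquad\forall\psi\in V_{h_k},$$

so the same bound holds for $\|\nabla(w_k-u_k)\|_2$. Thus $\tilde u_k\rightharpoonup\hat u$, $\alpha_k\|\tilde u_k-v_k\|_2\to0$, and $F'(\tilde u_k)-F'(u_k)\to0$ in $L^2$. Theorem 6.2 applies to $(\tilde u_k,y_k)$. □

The norm in (6.3) cannot be replaced by the $H^{-1}$ norm.

**Example 6.4** In Example 4.2, let $f=0$ outside $O$. Take $\bar\gamma=0$, fix $0<\zeta<\theta_a^2$, and let $\alpha\to\infty$, with $\delta$ and $W$ as above. Then $W'(u_O)$ converges weakly to point masses $\zeta/\theta_a$ at $a$ and $\zeta/\theta_b$ at $b$. Choose a nonzero $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$, and define

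$$u:=u_O+\delta\psi\Big(\frac{a-x}{\kappa_a\delta}\Big)+\delta\psi\Big(\frac{x-b}{\kappa_b\delta}\Big),\qquad\text{where }\ \zeta\kappa_i\int\psi=\theta_i-\frac\zeta{\theta_i}\quad(i=a,b).$$

Then $u\to u_O$ in $H_0^1$, and $W'(u)$ converges weakly to point masses $\theta_a$ and $\theta_b$, that is, to $f+u_O''$. In one dimension this convergence is strong in $H^{-1}$. With $v=u$ and $y=Y(u/\delta)$, condition (6.2) holds, $\int(1-y)\to s$, and the residual vanishes in $H^{-1}$. The limit is not Bernoulli stationary.

## 7 Application to second-order penalty methods

Bernoulli stationarity still permits an unused budget: $S$ may exceed the support, or $\zeta$ may vanish. We now show that curvature information removes this defect for the quadratic penalty method, that is, for (6.1) with $\bar\gamma=0$. We assume the following.

**(A)** $F\in C^2(L^2(\Omega),\mathbb R)$, and $F'$ maps $L^2(\Omega)\cap C(\Omega)$ into $C(\Omega)$. If a sequence in $L^2(\Omega)\cap C(\Omega)$ converges in $L^2$ and locally uniformly, then its image under $F'$ converges locally uniformly.

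For bounded $u$, the Hessian of the subproblem at $(u,y)$ is

$$\mathcal H(\psi,z):=\int|\nabla\psi|^2+F''(u)[\psi,\psi]+\alpha\int\big(y^2\psi^2+4uy\psi z+u^2z^2\big).$$

We consider it on the space $\mathcal T$ of all $(\psi,z)\in H_0^1\times L^2$ with $\int z=0$ and $z=0$ outside $\{0<y<1\}$.

**Definition 7.1** A sequence $(u_k,y_k)$ has *index at most $m$* if there is $\kappa\ge0$ such that, for each $k$, the form $\mathcal H_k(\psi,z)+\kappa\|\psi\|_2^2$ is not negative definite on any $(m+1)$-dimensional subspace of $\mathcal T_k$.

The iterates below are bounded functions by Lemma 4.3(a). Local minimizers of the subproblems in $H_0^1\times L^\infty$ are $0$-stationary and have index zero. To see the latter, vary $y$ in bounded directions with mean zero and support in $\{\tau<y<1-\tau\}$, and use density.

**Theorem 7.2** *Assume (A). Let $\alpha_k\to\infty$ and $\epsilon_k\to0$, and let $(u_k,y_k)$ be $\epsilon_k$-stationary for (6.1) with $\bar\gamma_k=0$ and $v_k=u_k$. Suppose that the residuals in (6.3) tend to zero in $L^\infty$, that the sequence has index at most $m$, and that $u_k\rightharpoonup\hat u$ in $H_0^1$. Then $\hat u$ is Bernoulli stationary with a pair $(\zeta,S)$ for which the following hold.*

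(a) *$F'(\hat u)=0$ a.e. on $S\setminus\{\hat u\ne0\}$, and $|\{\hat u\ne0\}\cup\{F'(\hat u)=0\}|\ge s$.*

(b) *The function $q$ that equals $|\nabla\hat u|$ on $S$ and $\sqrt{2\zeta}$ on $\Omega\setminus S$ belongs to $H^1_{\rm loc}(\Omega\setminus\Sigma)$, where $\Sigma$ has at most $m+1$ points.*

*In particular, if $F'(\hat u)\ne0$ a.e. on $\{\hat u=0\}$, then $\|\hat u\|_0=s$ and (4.1) holds with $S=\{\hat u\ne0\}$.*

Part (b) expresses $|\nabla\hat u|=\sqrt{2\zeta}$ on the boundary of $S$ without assuming that this boundary is regular.

The proof rests on an inequality whose constants do not involve $\alpha$, $\zeta$ or $\delta$. Let $u$ solve (4.2) with $\Phi=\Phi_P$ and $\zeta=\alpha\delta^2>0$. Put $y:=Y(u/\delta)$ and

$$V:=\alpha\ \text{ on }\{|u|\le\delta\},\qquad V:=-3\alpha y^2=-3W'(u)/u\ \text{ on }\{|u|>\delta\}.$$

Then $\nabla[W'(u)]=V\nabla u$. We call $u$ *stable* in an open set $U\subseteq\Omega$, with constant $C_0\ge0$, if

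$$\int|\nabla\psi|^2+(V+C_0)\psi^2\ge0\qquad\forall\psi\in H_0^1(U). \tag{7.1}$$

**Lemma 7.3** *Let $u$ be stable in $U$, and let $\varphi\in L^\infty(U)$, $\eta\in C_c^\infty(U)$ and $a\in\mathbb R$. Define $L:=\int|\nabla(\eta^2)||\nabla u|$ and*

$$R:=\int(|\nabla u|^2+2|u|)\big(|\nabla\eta|^2+2|\eta\Delta\eta|+C_0\eta^2\big)+2\|\varphi-a\|_{L^\infty(\operatorname{supp}\eta)}\Big(L+\int\eta^2|\varphi|\Big).$$

(a) *We have $\int\eta^2\big(|D^2u|^2-|\nabla|\nabla u||^2\big)\le R$.*

(b) *For every $\lambda\in(0,1]$,*
$$\int\eta^2(1-y)^2\varphi\le d\lambda\int\eta^2+\frac R\lambda+3L.$$

*Proof* Define $G(t):=(t-\delta)^2/t$ for $t>\delta$ and $G(t):=0$ otherwise. Then $0\le G(t)\le|t|$, and both $\sqrt G$ and $p:=G'$ are Lipschitz. For $t>\delta$ we have $p(t)=1-\delta^2/t^2$. For $\lambda\in[0,1]$, set

$$c:=\big(|\nabla u|^2+2\lambda G(u)\big)^{1/2}\in H^1_{\rm loc}.$$

The case $\lambda=0$ is the test function from [17]. Taking $\psi=\eta c$ in (7.1) and integrating by parts gives

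$$0\le\int\eta^2\big(|\nabla c|^2+Vc^2\big)+\int c^2\big(C_0\eta^2-\eta\Delta\eta\big).$$

Next, multiply the equation by $-\operatorname{div}(\eta^2\nabla u)$, which has integral zero. Integration by parts, justified by approximation in $H^2_{\rm loc}$, gives

$$\int\eta^2\big(|D^2u|^2+V|\nabla u|^2\big)=\frac12\int\Delta(\eta^2)|\nabla u|^2-\int(\varphi-a)\operatorname{div}(\eta^2\nabla u).$$

By Lemma 4.3(a), $\int\eta^2|W'(u)|\le L+\int\eta^2|\varphi|$. Hence $\int|\operatorname{div}(\eta^2\nabla u)|\le2(L+\int\eta^2|\varphi|)$. Combining these relations, we obtain

$$\int\eta^2\big(|D^2u|^2-|\nabla c|^2-2\lambda VG(u)\big)\le R. \tag{7.2}$$

For $\lambda=0$ this is (a).

For (b), the key identity is

$$c\nabla c=\big(D^2u+\lambda p(u)I\big)\nabla u.$$

Since $|\nabla u|\le c$, $0\le p\le1$, and $\nabla c=0$ a.e. on $\{c=0\}$, it implies

$$|\nabla c|^2\le|D^2u+\lambda p(u)I|^2\le|D^2u|^2+2\lambda p(u)\Delta u+d\lambda^2.$$

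Insert this into (7.2), integrate $-\eta^2p(u)\Delta u$ by parts, and divide by $\lambda$. On $\{u>\delta\}$ we have $-VG(u)=3W'(u)(1-\delta/u)^2$, so

$$K:=\int_{\{u>\delta\}}\eta^2\Big(2p'(u)|\nabla u|^2+6W'(u)(1-\delta/u)^2\Big)\le d\lambda\int\eta^2+\frac R\lambda+2L. \tag{7.3}$$

Finally, let $\theta(t):=(1-Y(t/\delta))^2$. For $t>\delta$ we have $\theta'(t)\le2p'(t)$ and $\theta(t)\le4(1-\delta/t)^2$. For $t\le\delta$ we have $\theta'(t)\le0$ and $W'(t)\theta(t)\le0$. Testing the equation with $\eta^2\theta(u)$ therefore gives

$$\int\eta^2(1-y)^2\varphi=\int\eta^2\big(\theta'(u)|\nabla u|^2+W'(u)\theta(u)\big)+\int\theta(u)\nabla(\eta^2)\cdot\nabla u\le K+L.$$

Together with (7.3), this proves (b). □

*Proof of Theorem 7.2* By Theorems 6.2 and 4.5, $u_k\to\hat u$ locally uniformly and in $H^1_{\rm loc}$. Take the subsequence and the pair $(\zeta,S)$ from Theorem 4.5. Let $f:=-F'(\hat u)$. By (A), $f$ is continuous and

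$$\varphi_k:=-\Delta u_k+\alpha_ku_ky_k^2\to f\quad\text{in }L^\infty_{\rm loc}.$$

If $\zeta_k=0$ for infinitely many $k$, then $u_ky_k=0$ for these $k$. Hence $\zeta=0$ and $-\Delta\hat u=f$ in $\Omega$. So $\hat u\in H^2_{\rm loc}$ and $f=0$ a.e. on $\{\hat u=0\}$, which gives (a) and (b).

Assume from now on that all $\zeta_k>0$. Then $y_k=Y(u_k/\delta_k)$ and $\alpha_ku_ky_k^2=W_k'(u_k)$, with $\delta_k=\sqrt{\zeta_k/\alpha_k}$. Pass to a subsequence with $1-y_k\rightharpoonup\chi$ in $L^2$. Then $0\le\chi\le1$, and $\int\chi=s$ by (2.2). If $\zeta>0$, then $\chi=1_S$ by (6.7).

*Step 1: local stability.* Put $C_0:=\kappa+\sup_k\|F''(u_k)\|$. We claim that, among any $m+2$ disjoint balls in $\Omega$, there is one in which $u_k$ is stable for infinitely many $k$.

Given $\psi$, set $z:=-2y_k\psi/u_k$ on $\{|u_k|>\delta_k\}$ and $z:=0$ elsewhere. Then

$$\mathcal H_k(\psi,z)+\kappa\|\psi\|_2^2\le\int|\nabla\psi|^2+(V_k+C_0)\psi^2.$$

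If (7.1) failed in all the balls for some $k$, the right-hand side would be negative definite on a space of dimension $m+2$. The condition $\int z=0$ removes at most one dimension, contradicting the index bound. The claim follows by the pigeonhole principle.

*Step 2: decay at density points.* Let $x_0$ be a point of density one of $\{\hat u=0\}$, and write $B_\rho=B_\rho(x_0)$. We show that

$$\sup_{B_\rho}|\hat u|=o(\rho^2),\qquad\int_{B_\rho}|\nabla\hat u|^2=o(\rho^{d+2}). \tag{7.4}$$

Passing to the limit in Lemma 4.3(a) gives $-\Delta|\hat u|\le M$ near $x_0$, for some constant $M$. Fix $\tau\in(0,\frac12]$ and apply the mean value inequality on the balls $B_{\tau\rho}(x)$ with $x\in B_{\rho/2}$:

$$\sup_{B_{\rho/2}}|\hat u|\le\frac{|\{\hat u\ne0\}\cap B_\rho|}{|B_{\tau\rho}|}\sup_{B_\rho}|\hat u|+M\tau^2\rho^2.$$

The quotient is at most $1/8$ for all small $\rho$. Thus $\omega(\rho):=\rho^{-2}\sup_{B_\rho}|\hat u|$ satisfies $\omega(\rho/2)\le\omega(\rho)/2+4M\tau^2$. Iteration gives $\limsup_{\rho\to0}\omega(\rho)\le8M\tau^2$. Since $\tau$ is arbitrary, the first claim follows. The second follows from Caccioppoli's inequality

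$$\int_{B_\rho}|\nabla\hat u|^2\le C\int_{B_{2\rho}}\big(\rho^{-2}\hat u^2+M|\hat u|\big).$$

*Step 3: proof of (a).* Suppose that $\{\hat u=0,\ f\ne0,\ \chi>0\}$ has positive measure. Choose $m+2$ points of this set that are density points of $\{\hat u=0\}$ and Lebesgue points of $\chi^2$. By Step 1, along a subsequence, $u_k$ is stable in a fixed ball around one of them, say $x_0$. Replacing $(u_k,\varphi_k)$ by $(-u_k,-\varphi_k)$ if necessary, we may assume $a:=f(x_0)>0$.

For small $\rho$ and large $k$, we have $\varphi_k\ge a/2$ on $B_{2\rho}$. Choose $\eta\in C_c^\infty(B_{2\rho})$ with $0\le\eta\le1$, $\eta=1$ on $B_\rho$, and $|\nabla\eta|^2+|\Delta\eta|\le C\rho^{-2}$. By (7.4) and the continuity of $f$, the quantities in Lemma 7.3 satisfy

$$\limsup_kL_k=o(\rho^d),\qquad\limsup_kR_k=o(\rho^d).$$

Lemma 7.3(b) and weak lower semicontinuity give, for each fixed $\lambda\in(0,1]$,

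$$\frac a2\int_{B_\rho}\chi^2\le d\lambda|B_{2\rho}|+o(\rho^d).$$

Divide by $|B_\rho|$, and let first $\rho\downarrow0$ and then $\lambda\downarrow0$. This gives $\chi(x_0)=0$, a contradiction.

Hence $\chi=0$ a.e. on $\{\hat u=0,\ f\ne0\}$, and

$$s=\int\chi\le|\{\hat u\ne0\}\cup\{f=0\}|.$$

The assertion about $S$ follows from $\chi=1_S$ if $\zeta>0$, and is trivial if $\zeta=0$.

*Step 4: proof of (b).* Define the positive $H^1_{\rm loc}$ functions

$$q_k:=\big(|\nabla u_k|^2+2\zeta_k-2W_k(u_k)\big)^{1/2}\ge|\nabla u_k|.$$

Since $W_k(u_k)\to\zeta1_S$ in $L^1$, we have $q_k\to q$ in $L^2_{\rm loc}$. The equation gives

$$q_k\nabla q_k=(D^2u_k-\Delta u_k\,I)\nabla u_k-\varphi_k\nabla u_k.$$

For a symmetric matrix $A$ and a unit vector $\nu$,

$$|(A-(\operatorname{tr}A)I)\nu|^2\le d\,(|A|^2-|A\nu|^2),$$

as one sees by taking $\nu$ as the last basis vector. Apply this with $\nu=\nabla u_k/|\nabla u_k|$, and note that $\nabla q_k=0$ where $\nabla u_k=0$. We obtain

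$$|\nabla q_k|^2\le2d\big(|D^2u_k|^2-|\nabla|\nabla u_k||^2\big)+2\varphi_k^2.$$

By Lemma 7.3(a) with $a=0$, it follows that $q\in H^1_{\rm loc}(U)$ for each ball $U\Subset\Omega$ in which infinitely many $u_k$ are stable. By Step 1, at most $m+1$ points have no neighborhood on which $q$ is in $H^1$. □

The condition in the last sentence of Theorem 7.2 can be checked in advance for a standard control problem.

**Example 7.4** Let $F(u)=\frac12\|Tu-w_d\|_2^2$, where $T$ is the solution operator of the Dirichlet Laplacian. Then (A) holds by interior regularity. Suppose that $w_d\in H^2(\Omega)$ and $\Delta w_d\ne0$ a.e.

On the zero set of $F'(\hat u)=T(T\hat u-w_d)$, we have $T\hat u=w_d$ a.e., and therefore $\hat u=-\Delta w_d\ne0$ a.e. So every limit in Theorem 7.2 has $\|\hat u\|_0=s$ and satisfies (4.1) with $S=\{\hat u\ne0\}$.

Neither the index bound nor the restriction $\bar\gamma=0$ can be dropped.

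**Example 7.5** Let $\Omega=(0,1)$ and $w(x):=M\sin(\pi x)$, where $M>0$ is chosen by continuity so that $\int(1-Y(w))=s$. Let $F(u):=-\int\Phi_P'(w)u$. Then $F'(0)$ has no zero in $\Omega$, so the origin violates Theorem 7.2(a).

For $\bar\gamma_k=0$, the points $u_k=w/\alpha_k$, $y_k=Y(w)$, with $\zeta_k=1/\alpha_k$, satisfy (2.2) and (6.2) exactly. Their residuals $-w''/\alpha_k$ vanish uniformly, and $u_k\to0$. All hypotheses of Theorem 7.2 except the index bound hold.

For $\bar\gamma=-F'(0)$, the point $(u,y)=(0,1)$ with $\zeta=0$ is exactly stationary for every $\alpha$, and its Hessian is positive definite on $\mathcal T$.

## 8 Final remarks

For problem (1.1), the Scholtes regularization and the augmented Lagrangian method enforce stationarity with respect to motions of the support, whereas local minimizers of the Kanzow–Schwartz regularization do not. CC-M-stationarity cannot detect this difference. Under the assumptions of Theorem 7.2, the quadratic penalty method also uses the whole budget, up to the measure of the set where $F'$ vanishes.

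Several questions remain open. We have not treated additional constraints or dimensions above three. The conditions concern only the interior of $\Omega$. They do not exclude interfaces with the support on both sides, where (4.1) only equates the two absolute slopes. We do not claim that the coupling $\alpha_k^{3/2}h_k\to0$ in Corollary 6.3 is sharp, and Theorem 7.2 has been proved only for the undiscretized method.
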